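\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{CONVENTIONAL INFERENCE UNDER PERSISTENCE OF UNKNOWN FORM: A COMPLETE CLASS THEOREM AND THE POWER ENVELOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limits of asymptotically similar tests in a predictive regression with an unknown intercept and an endogenous regressor whose persistence has unknown form. Similarity is required only over Gaussian ARFIMA regressors with roots local to unity and arbitrary initial states. Every such test is shown to have the same local power function as an IV t-test that uses forward demeaned data and a standard normal critical value. These t-tests are valid uniformly over all predetermined regressors. Hence, once a test allows for unknown linear dynamics, allowing for arbitrary dynamics costs no further power. The characterisation gives the exact power envelope at the OLS rate. The envelope is flat at the null if and only if the regressor is a random walk. In that case it is attained to second order by a stationarity test that ignores the regressor. The proof rests on an extension of Titchmarsh's convolution theorem to bounded vector fields on a Hilbert space.
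\end{abstract}

\section{Introduction}

When a regressor is persistent and its innovations are correlated with the regression error, the limit law of the OLS t-statistic depends on features of the regressor that cannot be estimated consistently. One response is to design statistics whose null limit is free of these features. Examples are the IVX method of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015), the sign instruments of So and Shin (1999) and Ibragimov, Kim and Skrobotov (2025), and the instruments of Breitung and Demetrescu (2015). Hu, Kasparis and Wang (2020; HKW hereafter) aim at inference that needs no model for the persistence at all. Their locally trimmed least squares (LTLS) t-statistic is asymptotically $N(0,1)$ for stationary regressors and for a broad class of regressors that satisfy a functional limit theorem. Hu, Kasparis and Wang (2024) and Kasparis (2026) continue this programme.

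Each of these papers supplies one construction, and the constructions have a cost. LTLS, for instance, converges more slowly than OLS and has no power against alternatives of the order that OLS can detect. This leaves two questions open. Which tests give conventional inference when the form of the persistence is unknown? And how much power can they have? This paper answers both.

Consider the model
\begin{equation}
y_k=\mu+\beta f(x_{k-1})+u_k,\qquad k=1,\dots,n, \label{model}
\end{equation}
and the hypothesis $H_0:\beta=0$. (To test $\beta=\beta_0$, subtract $\beta_0f(x_{k-1})$ from $y_k$.) We call a test \textit{conventional} if its null rejection probability tends to the nominal level $\alpha$ for each regressor in a class of Gaussian ARFIMA processes with roots local to unity. Any test that compares a statistic with a quantile of its continuous, nuisance parameter free limit law is of this kind. No other restriction is placed on the test. Let
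\begin{equation}
y_k^*=\sqrt{\frac{n-k}{n-k+1}}\Big(y_k-\frac1{n-k}\sum_{j>k}y_j\Big),\qquad 1\le k<n, \label{fod}
\end{equation}
be the forward demeaned observations. Our main result is that every conventional test has the same limiting power, against all local alternatives of the OLS order at once, as a test of the form
\begin{equation}
\frac1{\hat\sigma\sqrt n}\sum_{k<n}\zeta_ky_k^*>z_\alpha,\qquad \sum_{k<n}\zeta_k^2=n. \label{intro}
\end{equation}
Here $z_\alpha$ is the normal critical value, and the instrument $\zeta_k$ depends only on the past and on the sample mean of $y$. Conversely, such tests have asymptotic size $\alpha$ uniformly over all predetermined regressors. The choice among conventional methods therefore reduces to the choice of an instrument, and the best instrument gives the power envelope.

The consequences are sharpest for a random walk predictor. Let $f(x)=x$ and $\beta=b/n$, with unit innovation variances. Then every conventional test has limiting power within $b^2/6$ of $\alpha$. To second order in $b$, the best one is a stationarity test applied to $y$ alone. For every other regressor in the class the envelope rises linearly in $|b|$. The loss at a random walk is local: for small $\alpha$ and correspondingly large $b$, conventional tests recover the power that OLS has with an exogenous regressor.

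Optimal tests for a first order autoregressive predictor are due to Jansson and Moreira (2006), Elliott, M\"uller and Watson (2015) and Werker and Zhou (2022). There the persistence is described by one parameter. Our null class is a version of the generalised local to unity model of Dou and M\"uller (2021), with free initial states. The closest work with flexible persistence is M\"uller and Watson (2013). They compute numerical power bounds for cointegration tests based on finitely many low frequency averages. With an unrestricted stochastic trend, they find that a stationarity test of the kind proposed by Wright (2000) is approximately optimal. Theorem \ref{t:rw}(b) below is an analytic result in the same spirit.

For short panels, Bonhomme, Dano and Graham (2025) characterise the moment functions that are robust to a fixed effect and to \textit{arbitrary} feedback, and find a martingale structure. We obtain such a structure from \textit{linear, time invariant} dynamics alone. This conclusion is false for general moment functions (Remark \ref{r:bounded}). It holds for tests because they are bounded, and its proof requires an extension of the convolution theorem of Titchmarsh (1926).

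Several ingredients are borrowed. The transformation (\ref{fod}) is that of Arellano and Bover (1995). Fixing the sum of squares of data dependent weights to obtain normality goes back to Lai and Siegmund (1983) and Fisher (1998). The probit transform in Lemma \ref{l:attain} comes from goal reaching problems (Kulldorff, 1993; Browne, 1999). The duality in Theorem \ref{t:env} parallels quantile hedging (F\"ollmer and Leukert, 1999).

Section 2 characterises the limits of conventional tests. Section 3 introduces forward instruments and gives the complete class theorem and the envelope. Section 4 applies these results to the random walk predictor. All proofs are in Section 5.

The following notation is used. $\Phi$ is the standard normal distribution function, $0<\alpha<1$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. A test is a measurable function with values in $[0,1]$. Weak convergence is written $\Rightarrow$, $[x]$ is the integer part of $x$, and $L$ is the lag operator. Let $\HH=L^2[0,1]$, with norm $\|\cdot\|$. For $h,\gamma\in\HH$ and a Brownian motion $W$, write $W(h)=\int_0^1h\,dW$ and
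\[
\mathsf Ih(t)=\int_0^th(s)ds,\quad (\gamma*h)(t)=\int_0^t\gamma(t-s)h(s)ds,\quad (\gamma\star W)(t)=\int_0^t\gamma(t-s)dW_s .
\]
By the stochastic Fubini theorem, $\mathsf I(\gamma\star W)=\gamma*W$. Integrals without limits are over $[0,1]$.

\section{Asymptotics for conventional tests}

We work with two conditions. The first describes a large class, over which our tests will be valid. The second describes a small subclass, over which competing tests must be valid.

\begin{itemize}
\item[\textbf{A1}] (arbitrary regressor): For each $n$, $\{x_k\}_{k\ge0}$ and $\{u_k\}_{k\ge1}$ are adapted to a filtration $\{\mathcal F_k\}$, and
\[
E(u_k\mid\mathcal F_{k-1})=0,\quad E(u_k^2\mid\mathcal F_{k-1})=\sigma^2>0,\quad E(|u_k|^3\mid\mathcal F_{k-1})\le C_0\sigma^3 .
\]
\item[\textbf{A2}] (Gaussian linear regressor):
\begin{itemize}
\item[(a)] $(u_k,\xi_k)$ are i.i.d.\ centred normal with unit variances and correlation $\delta$, where $0<|\delta|<1$;
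\item[(b)] $x_k=0$ for $k\le0$ and, for some $d>1/2$ and all $k\ge1$,
\[
(1-L)^dx_k=\xi_k+\frac1n\sum_{i=1}^ps_{i,k-1},\qquad s_{ik}=\Big(1+\frac{c_i}n\Big)s_{i,k-1}+a_i\xi_k,
\]
where $s_{i0}=m_i\sqrt n$, $p\ge0$, $c_i\le0$ and $a_i,m_i\in\RR$.
\end{itemize}
\end{itemize}

Condition \textbf{A1} places no restriction on the regressor beyond adaptedness. In \textbf{A2}, $p=0$ gives a type II fractional process. The choice $p=1$, $a_1=c_1$, $m_1=0$ gives a nearly integrated array, with fractional errors if $d\ne1$. In general $x_k$ is an ARFIMA process with roots local to unity and with initial states of their natural order. We hold $d$ and $\delta$ fixed, and competing tests are allowed to know them.

Under \textbf{A2} we consider the local models
\begin{equation}
y_k=n^{-1/2}G(x_{k-1}/d_n)+u_k,\qquad d_n=n^{d-1/2}, \label{local}
\end{equation}
where $G$ is continuous. These cover (\ref{model}) with a continuous homogeneous $f$ and a slope of the OLS order. For example, $G(x)=\mu+bx$ corresponds to $f(x)=x$, slope $b/n^d$ and intercept $\mu/\sqrt n$. Centring the intercept at zero involves no loss of generality.

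Let $\Theta$ be the set of all $\theta=(G,p,(a_i,c_i,m_i)_{i\le p})$, and let $\Theta_0$ be the subset on which $G$ is constant. Write $P_{n,\theta}$ for the law of the data. A sequence of tests $\phi_n$ is \textit{conventional} if
\begin{equation}
E_{n,\theta}\,\phi_n\to\alpha\qquad\text{for each }\theta\in\Theta_0. \label{conv}
\end{equation}
No uniformity is required in (\ref{conv}). The LTLS t-test is conventional by Theorem 6 of HKW.

We next describe the limit of these models. Let $P$ be the law under which the coordinate process $(Y,B)$ is a Brownian motion on $[0,1]$ with unit variances and correlation $\delta$. Expectation under $P$ is written $E$. Put
\[
X_t=\frac1{\Gamma(d)}\int_0^t(t-s)^{d-1}dB_s,\qquad \gamma(t)=\sum_{i=1}^pa_ie^{c_it},\qquad h(t)=\sum_{i=1}^pm_ie^{c_it}.
\]
Let $P_\theta$ be the law of $(Y,B)$ when
\begin{equation}
dY_t=G(X_t)\,dt+dW_t,\qquad dB_t=\big(h+\gamma\star B^0\big)(t)\,dt+dB^0_t, \label{limit}
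\end{equation}
where $(W,B^0)$ has law $P$. By Lemma \ref{l:limit} below, each $P_\theta$ is equivalent to $P$. We write $L_\theta=dP_\theta/dP$. The same lemma shows that any sequence of tests has, along subsequences, a \textit{limit test} $\phi(Y,B)$ with $E_{n,\theta}\phi_n\to E_\theta\phi$ for all $\theta\in\Theta$. Limits of conventional tests are \textit{similar}, that is, $E_\theta\phi=\alpha$ on $\Theta_0$.

Finally, set $\epsilon=\sqrt{1-\delta^2}$ and
\[
V=\frac{B-\delta Y}{\epsilon},\qquad Y_t^*=Y_t-\int_0^t\frac{Y_1-Y_s}{1-s}\,ds,\qquad \mathcal G_t=\sigma(Y_1;\,Y_s,B_s,\ s\le t),
\]
with the usual augmentation. Under $P$, $(Y^*,V)$ is a standard bivariate Brownian motion. It is independent of $Y_1$, and together with $Y_1$ it generates $\{\mathcal G_t\}$ (see e.g.\ Mansuy and Yor, 2006, Chapter 1). Hence every $\psi\in L^2(P)$ has an orthogonal decomposition
\begin{equation}
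\psi=E(\psi\mid Y_1)+\int H\,dY^*+\int K\,dV,\qquad H,K\in\mathcal L^2, \label{mrt}
\end{equation}
where $\mathcal L^2$ is the space of $\mathcal G_t$-predictable processes in $L^2(dt\times P)$.

\begin{thm}\label{t:structure}
Suppose \textbf{A2} holds. A test $\phi(Y,B)$ is similar if and only if, for some $H\in\mathcal L^2$,
\begin{equation}
\phi=\alpha+\int_0^1H_t\,dY_t^*\qquad a.s. \label{rep}
\end{equation}
\end{thm}

We write $\mathcal M_\alpha$ for the set of tests of the form (\ref{rep}).

\begin{rem}
There is no integral with respect to $V$ in (\ref{rep}). The innovations of the regressor may be used to choose the weights $H$, but they cannot serve as an integrator, as they do in fully modified estimators. The intercept enters only through forward demeaning.
\end{rem}

\begin{rem}\label{r:bounded}
The theorem depends on the boundedness of $\phi$. Let $q$ vanish on $[1/2,1]$, with $\int q=0$ and $\|q\|=1$. The variable $(Y(q)^2-1)(V_1-V_{1/2})$ has mean zero under every $\theta\in\Theta_0$, because centred Gaussian vectors have vanishing third moments. Yet it is an integral with respect to $V$. Thus the null likelihood ratios and scores leave additional square integrable moment conditions, and a tangent space calculation cannot give (\ref{rep}).
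\end{rem}

\begin{rem}
Endogeneity and free initial states are both needed. If $\delta=0$, the OLS t-test is similar and has a positive slope at a random walk, which no test of the form (\ref{rep}) has (see the proof of Theorem \ref{t:rw}). If all $m_i$ are fixed at zero, then $\alpha+\min(\alpha,1-\alpha)\sgn B_1$ is similar but is not of the form (\ref{rep}).
\end{rem}

\section{Forward IV estimation and inference}

We now give the sample counterpart of (\ref{rep}). For $n\ge4$, choose a partition of $\RR$ into at most $\log n$ intervals. For each interval $\mathcal J$ and each $1\le k<n$, choose a function $\zeta_k^{\mathcal J}$ of $x_0,\dots,x_{k-1}$ and $y_1,\dots,y_{k-1}$ so that, for all values of the data,
\begin{equation}
\sum_{k<n}(\zeta_k^{\mathcal J})^2=n,\qquad \max_{k<n}|\zeta_k^{\mathcal J}|\le\log n. \label{budget}
\end{equation}
The corresponding \textit{forward instrument} is $\zeta_k=\zeta_k^{\mathcal J}$, where $\mathcal J$ is the interval that contains the sample mean $\bar y$.

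Let $f_k=f(x_{k-1})$, define $f_k^*$ as in (\ref{fod}), and set $\mathcal C_n=\sum_{k<n}\zeta_kf_k^*$. The forward IV estimator and its t-statistic are
\[
\hat\beta=\frac1{\mathcal C_n}\sum_{k<n}\zeta_ky_k^*,\qquad
\hat T=\frac{\mathcal C_n\hat\beta}{\hat\sigma\sqrt n}=\frac1{\hat\sigma\sqrt n}\sum_{k<n}\zeta_ky_k^*,
\]
where $\hat\sigma^2=n^{-1}\sum_k(y_k-\bar y)^2$. As in HKW, the factor $\mathcal C_n$ keeps its sign. The last expression defines $\hat T$ also when $\mathcal C_n=0$.

\begin{thm}\label{t:size}
Suppose \textbf{A1} holds and $\beta=0$. Then, as $n\to\infty$,
\[
\sup_z|\Pr(\hat T\le z)-\Phi(z)|\to0 .
\]
The convergence is uniform over all forward instruments, all $\mu$, and all arrays that satisfy \textbf{A1} with a given $C_0$.
\end{thm}

In particular, all forward IV t-tests are conventional. Our main result is the converse.

\begin{thm}\label{t:complete}
Suppose \textbf{A2} holds, and let $\phi_n$ be any conventional sequence of tests. Then there is a sequence of forward instruments such that
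\[
E_{n,\theta}\,\phi_n-P_{n,\theta}(\hat T>z_\alpha)\to0\qquad\text{for every }\theta\in\Theta .
\]
\end{thm}

The power envelope follows. Define $\Pi_\alpha(\theta)=\sup_{\phi\in\mathcal M_\alpha}E_\theta\phi$.

\begin{thm}\label{t:env}
Suppose \textbf{A2} holds, and let $\theta\in\Theta$. Every conventional sequence satisfies $\limsup_nE_{n,\theta}\phi_n\le\Pi_\alpha(\theta)$. Some sequence of forward instruments satisfies $P_{n,\theta}(\hat T>z_\alpha)\to\Pi_\alpha(\theta)$. Moreover,
\begin{equation}
\Pi_\alpha(\theta)=\inf_{g,K}\Big\{\alpha\,Eg(Y_1)+E\Big(L_\theta-g(Y_1)-\int K\,dV\Big)_+\Big\}, \label{dual}
\end{equation}
where the infimum is over $g(Y_1)\in L^2(P)$ and $K\in\mathcal L^2$.
\end{thm}

\begin{rem}
The test $\phi_n$ in Theorem \ref{t:complete} may be two-sided, randomised or bootstrap based, and it may be invalid outside \textbf{A2}. The matching t-test is valid throughout \textbf{A1}. Its instrument depends on $\phi_n$, $\alpha$, $d$ and $\delta$, and on the point at which the intercept is centred. By Theorem \ref{t:size}, a wrong choice of these affects only power.
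\end{rem}

\begin{rem}
The envelope concerns tests whose null rejection probability tends to $\alpha$. Conservative procedures, such as that of Campbell and Yogo (2006), lie outside this class and are not bounded by it. We do not have a closed form for $\Pi_\alpha$ in general. Each instrument gives a lower bound and each pair $(g,K)$ gives an upper bound, and Theorem \ref{t:env} shows that there is no gap between the two.
\end{rem}

\section{Application to the random walk predictor}

In this section $G(x)=\mu+bx$. Subtracting $\mu t$ from $Y_t$ preserves the set of similar tests, so the envelope does not depend on $\mu$. We take $\mu=0$ and write $P_b$, $E_b$, $L_b$ and $\Pi_\alpha(b)$. Define
\[
S(Y)=\frac12\int(Y_1-Y_t)^2dt-\frac{Y_1^2}6-\frac1{12}.
\]
Let $\phi^\circ$ be the test that rejects when $\int(Y_1-Y_t)^2dt$ exceeds its conditional $1-\alpha$ quantile given $Y_1$ under $P$. This is the statistic of Nabeya and Tanaka (1988), whose demeaned version is the KPSS statistic (Kwiatkowski et al., 1992). It does not involve the regressor.

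\begin{thm}\label{t:rw}
Suppose \textbf{A2} holds and that, under the alternative, $x_k$ is a random walk $(d=1$, $\gamma=h=0)$.
\begin{itemize}
\item[(a)] For every $\phi\in\mathcal M_\alpha$ and every $b$, the power $\pi=E_b\phi$ satisfies
\[
\pi\log\frac\pi\alpha+(1-\pi)\log\frac{1-\pi}{1-\alpha}\le\frac{b^4}{18}\int_0^1\frac{r^3\,dr}{1+b\delta r+b^2r^2/3}.
\]
In particular, $|\pi-\alpha|\le b^2/6$.
\item[(b)] As $b\to0$, $E_b\phi=\alpha+b^2E[\phi S(Y)]+o(b^2)$ uniformly in $\phi\in\mathcal M_\alpha$. The test $\phi^\circ$ is similar, and
\[
\Pi_\alpha(b)=E_b\phi^\circ+o(b^2)=\alpha+\kappa_\alpha b^2+o(b^2),
\]
where $\kappa_\alpha=E[\phi^\circ S(Y)]>0$ does not depend on $\delta$.
\item[(c)] Fix $b_0\neq0$ and put $\bar B=\int B_t\,dt$. Then
\[
\lim_{\alpha\to0}\Pi_\alpha(b_0z_\alpha)=P\Big(b_0^2\int(B_t-\bar B)^2dt>1\Big).
\]
\end{itemize}
\end{thm}

No other regressor in the class has a flat envelope.

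\begin{thm}\label{t:other}
Suppose \textbf{A2} holds and that, under the alternative, $(d,\gamma,h)\ne(1,0,0)$. Then $\liminf_{b\to0}\,(\Pi_\alpha(b)-\alpha)/|b|>0$.
\end{thm}

\begin{rem}
If $\phi$ is similar, so is $E(\phi\mid Y)$, and by part (b) the two tests have the same power up to $o(b^2)$. Thus, to leading order, a conventional test gains nothing from observing a random walk predictor, and its power does not depend on the sign of the slope.
\end{rem}

\begin{rem}
With an exogenous random walk, the OLS t-statistic converges to the sum of $b\{\int(B_t-\bar B)^2dt\}^{1/2}$ and a standard normal variable. The limit in part (c) is therefore also the limiting power of the OLS t-test in the absence of endogeneity.
\end{rem}

\section{Proofs of main results}

Below, $C$ denotes a positive constant whose value may change from line to line.

\subsection{Preliminaries}

The theorems rely on three lemmas, which are proved in Sections \ref{s:l1}--\ref{s:l3}. Put $\nu_k=(1-L)^dx_k$ and
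\[
Y_n(t)=n^{-1/2}\sum_{k\le nt}y_k,\qquad B_n(t)=n^{-1/2}\sum_{k\le nt}\nu_k .
\]
Let $P_n$ be the law of the data when $G=0$ and $p=0$. Under $P_n$ we have $(y_k,\nu_k)=(u_k,\xi_k)$. The first lemma is a form of Le Cam's asymptotic representation theorem.

\begin{lem}\label{l:limit}
Each $P_\theta$ is equivalent to $P$. Suppose that $(\phi_n,Y_n,B_n)\Rightarrow(\phi_\infty,Y,B)$ under $P_n$ along a subsequence, and put $\phi=E(\phi_\infty\mid Y,B)$. Then $E_{n,\theta}\phi_n\to E_\theta\phi$ along that subsequence, for every $\theta\in\Theta$.
\end{lem}

By tightness, every subsequence has a further subsequence to which Lemma \ref{l:limit} applies. The second lemma is the main technical step.

\begin{lem}\label{l:titch}
Let $v:\HH\to\HH$ be twice continuously differentiable, with $v$ and $D^2v$ bounded. Suppose that, for all $h,e,q\in\HH$,
\[
\langle Dv(h)e,q\rangle=\iint J_h(s,t)\,q(s)e(t)\,ds\,dt,\qquad\text{where }\sup_h\iint J_h^2<\infty .
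\]
Suppose also that
\begin{equation}
\iint_{s<t}J_h(s,t)\,\gamma(t-s)\,ds\,dt=0\qquad\text{for all }h,\gamma\in\HH. \label{div}
\end{equation}
Then, for every $h$, $J_h(s,t)=0$ for almost all $s<t$.
\end{lem}

\begin{rem}
For $v(h)=g_1\sin\langle g_2,h\rangle$, the lemma says that if $\int_0^{1-a}g_1(s)g_2(s+a)ds=0$ for all $0<a<1$, then the support of $g_2$ lies to the left of the support of $g_1$. This is Titchmarsh's theorem. The lemma is false for linear $v$, so boundedness cannot be dropped.
\end{rem}

\begin{lem}\label{l:attain}
Let $\phi\in\mathcal M_\alpha$ and $\eta>0$. There are a test $\phi'(Y,B)$ with $E|\phi'-\phi|\le\eta$ and a sequence of forward instruments such that $P_{n,\theta}(\hat T>z_\alpha)\to E_\theta\phi'$ for all $\theta\in\Theta$.
\end{lem}

\subsection{Proof of Theorem \ref{t:structure}}

Suppose first that (\ref{rep}) holds. Then $M_t=\alpha+\int_0^tH\,dY^*=E(\phi\mid\mathcal G_t)$ lies in $[0,1]$. For $\theta\in\Theta_0$, forward demeaning removes the constant drift, so $Y^*=W^*$. Also, $\mathcal G_t$ is generated by $W_1$ and the past of $(W,B^0)$. Hence $Y^*$ is a $\mathcal G_t$-Brownian motion under $P_\theta$. Stochastic integrals are unchanged by an equivalent change of measure, so $M$ is a bounded $P_\theta$-martingale and $E_\theta\phi=\alpha$.

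Now suppose that $\phi$ is similar. Write $\phi-\alpha=\psi(Y,V)$, where $\psi$ is Borel and $|\psi|\le1$. Let $\mathcal E$ be the linear span of the functions $e^{ct}$, $c\le0$. It is dense in $\HH$, and every pair $(\gamma,h)\in\mathcal E^2$ occurs in \textbf{A2}. For a path $w$ and $h\in\HH$, put
\[
F(w,h)=E\,\psi(w,V+\mathsf Ih).
\]
By the Cameron--Martin formula,
\begin{equation}
F(w,h+e)=E\big[\psi(w,V+\mathsf Ih)\exp\{V(e)-\|e\|^2/2\}\big]. \label{cm}
\end{equation}
Hence $F(w,\cdot)$ is infinitely differentiable, and each derivative $D^mF$ is bounded uniformly in $(w,h)$. Fix a bounded Borel function $g$.

\medskip
\textit{Step 1.} We show that
\begin{equation}
E\big[F(Y,h+\gamma\star Y)\,g(Y_1)\big]=0\qquad\text{for all }h\in\HH,\ \gamma\in\mathcal E. \label{step1}
\end{equation}
Put $\kappa=\delta/\epsilon\neq0$ and $\mathsf Rw=w+\gamma*w$. The Volterra operator $\mathsf R$ is boundedly invertible on $\HH$ and commutes with $\mathsf I$. Consider the null parameter given by $G\equiv\mu$ and $(\gamma,h)\in\mathcal E^2$. By (\ref{limit}), the law of $(Y,V)$ under this parameter is the law under $P$ of
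\[
\big(\tilde Y,\ \mathsf R(V+\mathsf I\tilde h)+\kappa\,\gamma*\tilde Y\big),\qquad
\tilde Y_t=Y_t+\mu t,\quad \tilde h=\epsilon^{-1}\mathsf R^{-1}h-\kappa\mu .
\]
Similarity and the Cameron--Martin formula therefore give
\[
E\big[\psi(Y,\mathsf RV+\kappa\gamma*Y)\exp\{\mu Y_1+V(\tilde h)\}\big]=0 .
\]
For fixed $\gamma$ and $\mu$, the functions $\tilde h$ are dense in $\HH$, so this holds for all $\mu\in\RR$ and $\tilde h\in\HH$. The exponentials span a dense subspace of $L^2(\sigma(Y_1,V))$. Thus $E[\psi(Y,\mathsf RV+\kappa\gamma*Y)\mid Y_1,V]=0$.

It follows that the function
\[
w\mapsto E[\psi(Y,w+\kappa\gamma*Y)g(Y_1)]
\]
vanishes almost everywhere for the law of $\mathsf RV$. This is the law of $B$ in (\ref{limit}) with $h=0$, which is equivalent to Wiener measure by Lemma \ref{l:limit}. The function therefore also vanishes almost everywhere for the law of $V+\mathsf Ih$, for any $h\in\HH$. Integrating against that law, and replacing $\gamma$ by $\gamma/\kappa$, gives (\ref{step1}).

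\medskip
\textit{Step 2.} Fix $0<t_0<1$. Let $q\in\HH$ be supported in $[0,t_0]$ and $e\in\HH$ in $[t_0,1]$. We claim that, for $m\ge1$ and $0\le i\le m$,
\begin{equation}
E\Big\{D^mF(Y,h)\big[\underbrace{e,\dots,e}_{i},\,\gamma_{i+1}\star Y,\dots,\gamma_m\star Y\big]\,Y(q)^i\,g(Y_1)\Big\}=0 \label{step2}
\end{equation}
for all $h\in\HH$ and $\gamma_j\in\mathcal E$.

For $i=0$, insert $\gamma=\sum_j\tau_j\gamma_j$ in (\ref{step1}) and differentiate once in each $\tau_j$ at zero. This is allowed because the derivatives of $F$ are bounded and $\|\gamma_j\star Y\|$ has all moments.

Suppose (\ref{step2}) holds for some $i<m$. Fix $\gamma_{i+2},\dots,\gamma_m$ and set
\[
U(h)=D^{m-1}F(Y,h)\big[\underbrace{e,\dots,e}_{i},\,\gamma_{i+2}\star Y,\dots,\gamma_m\star Y\big]\,Y(q)^i\,g(Y_1).
\]
The random function $U$ and its first three derivatives are bounded, uniformly in $h$, by a square integrable random variable. Define $v(h)\in\HH$ by $\langle v(h),q'\rangle=E[U(h)Y(q')]$ for $q'\in\HH$. Then $v$ is twice continuously differentiable, and $v$ and $D^2v$ are bounded.

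Write $\nabla U(h)(t)$ for the value at $t$ of the gradient of $U$. Define $J_h$ by
\[
\int J_h(s,t)q'(s)\,ds=E[\nabla U(h)(t)\,Y(q')],\qquad q'\in\HH .
\]
Then $J_h$ is the kernel of $Dv(h)$, and $\iint J_h^2\le E\|\nabla U(h)\|^2\le C$ by Bessel's inequality. For $\gamma\in\mathcal E$, the induction hypothesis gives
\[
\iint_{s<t}J_h(s,t)\gamma(t-s)\,ds\,dt=E\langle\nabla U(h),\gamma\star Y\rangle=0 .
\]
By density, (\ref{div}) holds. Lemma \ref{l:titch} now gives $\langle Dv(h)e,q\rangle=0$, which is (\ref{step2}) for $i+1$.

\medskip
\textit{Step 3.} By (\ref{step2}) with $i=m$, the function $\tau\mapsto E[F(Y,h+\tau e)Y(q)^mg(Y_1)]$ is a polynomial. It is bounded, so it is constant. For $m=0$ it is zero by (\ref{step1}). Summing the exponential series shows that $E[F(Y,h+\tau e)\exp\{Y(q)\}g(Y_1)]$ does not depend on $\tau$.

Take $h$ supported in $[0,t_0]$, apply (\ref{cm}) with base point $0$, and differentiate at $\tau=0$. This yields
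\[
E\big[\psi\,V(e)\,\exp\{V(h)+Y(q)\}\,g(Y_1)\big]=0 .
\]
The variables $\exp\{V(h)+Y(q)\}g(Y_1)$ span a dense subspace of $L^2(\mathcal G_{t_0})$. Hence $E[\psi\,(V_{t_1}-V_{t_0})\mid\mathcal G_{t_0}]=0$ for all $0<t_0<t_1\le1$. So $\psi$ is orthogonal to $\int K\,dV$ for all simple $K$, and therefore for all $K\in\mathcal L^2$. Finally, (\ref{step1}) with $h=\gamma=0$ gives $E(\psi\mid Y_1)=0$. Now (\ref{rep}) follows from (\ref{mrt}). $\Box$

\subsection{Proof of Theorem \ref{t:size}}

We may take $\sigma=1$. Under the null, $y_k^*=u_k^*$. Fix an interval $\mathcal J$ and put $\zeta_n^{\mathcal J}=0$. Then $\sum_{k<n}\zeta_k^{\mathcal J}u_k^*=\sum_{k\le n}\omega_ku_k$, where
\[
\omega_k=\sqrt{\frac{n-k}{n-k+1}}\,\zeta_k^{\mathcal J}-\sum_{j<k}\frac{\zeta_j^{\mathcal J}}{\sqrt{(n-j)(n-j+1)}}
\]
is $\mathcal F_{k-1}$-measurable and $|\omega_k|\le C\log^2n$. The rows of the transformation (\ref{fod}) are orthonormal and orthogonal to constants. Hence $\sum\omega_k=0$ and $\sum\omega_k^2=n$.

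Put $w_k=n^{-1/2}(\omega_k,1)'$, $S_k=\sum_{j\le k}w_ju_j$ and
\[
\Omega_k=I_2-\sum_{j\le k}w_jw_j'=\sum_{j>k}w_jw_j' .
\]
The matrix $\Omega_k$ is $\mathcal F_{k-1}$-measurable and positive semidefinite, with $\Omega_0=I_2$ and $\Omega_n=0$. We use Lindeberg's method, as in Bolthausen (1982). For a smooth bounded $g$, let $g_\Omega(s)=Eg(s+\Omega^{1/2}Z)$ with $Z\sim N(0,I_2)$. Then
\[
Eg(S_n)-Eg(Z)=\sum_{k=1}^nE\big[g_{\Omega_k}(S_{k-1}+w_ku_k)-g_{\Omega_k}(S_{k-1}+w_kZ_0)\big],
\]
where $Z_0\sim N(0,1)$ is independent of the data. Condition on $\mathcal F_{k-1}$ and expand to third order. The first two moments match, so the sum is at most $C\sup\|D^3g\|\,n^{-1/2}\log^6n$ in absolute value.

Smoothing indicators at scale $n^{-1/8}$ now gives
\[
|\Pr(S_n\in A)-\Pr(Z\in A)|\le Cn^{-1/8}\log^6n
\]
for every rectangle $A$. Take $A=(-\infty,z]\times\sqrt n(\mathcal J-\mu)$ and sum over the at most $\log n$ intervals. This shows that the distribution function of $\hat\sigma\hat T$ is within $Cn^{-1/8}\log^7n$ of $\Phi$.

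Finally, $E\bar u^2=1/n$, and Burkholder's inequality gives $E|n^{-1}\sum(u_k^2-1)|^{3/2}\le Cn^{-1/2}$. So $\hat\sigma\to1$ in probability. All constants depend only on $C_0$. $\Box$

\subsection{Proofs of Theorems \ref{t:complete} and \ref{t:env}}

We begin with Theorem \ref{t:complete}. Since $L^1(P)$ is separable, there are $\theta_1,\theta_2,\dots$ such that $\{L_{\theta_i}\}$ is dense in $\{L_\theta:\theta\in\Theta\}$. For a forward instrument $\zeta$ at sample size $n$, put
\[
\rho_n(\zeta)=\sum_i2^{-i}\big|E_{n,\theta_i}\phi_n-P_{n,\theta_i}(\hat T>z_\alpha)\big| .
\]
Every subsequence has a further subsequence along which $\phi_n$ has a limit test $\phi$. By Theorem \ref{t:structure}, $\phi\in\mathcal M_\alpha$. Along that subsequence, Lemma \ref{l:attain} gives
\[
\limsup_n\inf_\zeta\rho_n(\zeta)\le\sum_i2^{-i}E_{\theta_i}|\phi'-\phi| .
\]
The right side tends to zero with $\eta$, by dominated convergence. Hence $\inf_\zeta\rho_n(\zeta)\to0$ along the whole sequence, and we can choose instruments with $\rho_n\to0$.

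Consider any subsequence along which $\phi_n$ and $1\{\hat T>z_\alpha\}$ have limit tests $\phi$ and $\tilde\phi$. Then $E[(\phi-\tilde\phi)L_{\theta_i}]=0$ for all $i$. By density, $E_\theta\phi=E_\theta\tilde\phi$ for all $\theta$. This proves Theorem \ref{t:complete}.

In Theorem \ref{t:env}, the upper bound follows from Lemma \ref{l:limit} and Theorem \ref{t:structure}. By Lemma \ref{l:attain}, $\liminf_n\sup_\zeta P_{n,\theta}(\hat T>z_\alpha)\ge\Pi_\alpha(\theta)$. Choose instruments within $1/n$ of the supremum. The resulting tests are conventional by Theorem \ref{t:size}, so their power tends to $\Pi_\alpha(\theta)$.

For (\ref{dual}), let $\mathcal N$ be the linear space of variables $g(Y_1)+\int K\,dV$. By (\ref{mrt}), a test belongs to $\mathcal M_\alpha$ if and only if $\phi-\alpha$ is orthogonal to $\mathcal N$. Therefore
\[
\Pi_\alpha(\theta)=\sup_{0\le\phi\le1}\ \inf_{R\in\mathcal N}E\big[\phi L_\theta-(\phi-\alpha)R\big].
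\]
The set of all tests is convex and weak$^*$ compact in $L^\infty(P)$. The objective is affine and continuous in each argument. By the minimax theorem of Sion (1958), the supremum and infimum can be interchanged. Maximising over $\phi$ then gives (\ref{dual}). $\Box$

\subsection{Proof of Theorem \ref{t:rw}}

Under $P_b$ we have $dY_t=bB_tdt+dW_t$, and $(W,B)$ has law $P$. Write $r=1-t$ and $w(r)=1+b\delta r+b^2r^2/3$. Completing the square gives
\begin{equation}
w(r)\ge\max\{1/4,\ b^2r^2/12\}. \label{wlow}
\end{equation}
Put
\[
N_t=Y_1-Y_t-brB_t=\int_t^1\{dW_s+b(1-s)dB_s\}.
\]
This variable is $\mathcal G_t$-measurable. Under $P_b$ it is centred normal with variance $rw(r)$, and it is independent of the past of $(W,B)$.

The filtration $\mathcal G_t$ is that of $(W,B)$, enlarged by the Wiener integral $N_0=Y_1$. By the Gaussian enlargement formula (Mansuy and Yor, 2006, Chapter 1),
\[
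d\tilde W_t=dW_t-\frac{(1+b\delta r)N_t}{rw(r)}\,dt
\]
defines a $\mathcal G_t$-Brownian motion under $P_b$. Since $dY_t^*=dW_t-r^{-1}N_t\,dt$, we obtain
\begin{equation}
dY_t^*=d\tilde W_t+\vartheta_t\,dt,\qquad \vartheta_t=-\frac{b^2r}{3w(r)}\,N_t. \label{drift}
\end{equation}
Note that the terms of first order in $b$ have cancelled. Also,
\begin{equation}
E_b\int\vartheta_t^2\,dt=\frac{b^4}9\int_0^1\frac{r^3}{w(r)}\,dr. \label{energy}
\end{equation}

Let $\Lambda_t=\exp\{-\int_0^t\vartheta\,d\tilde W-\frac12\int_0^t\vartheta^2ds\}$. Take $\phi\in\mathcal M_\alpha$, and let $M_t=\alpha+\int_0^tH\,dY^*$. By It\^o's formula, $M\Lambda$ and $(1-M)\Lambda$ are nonnegative local martingales under $P_b$. Hence
\begin{equation}
E_b[\phi\Lambda_1]\le\alpha,\qquad E_b[(1-\phi)\Lambda_1]\le1-\alpha. \label{super}
\end{equation}

\textit{Part (a).} By (\ref{super}) and Jensen's inequality,
\[
E_b[\phi\log\Lambda_1]\le\pi\log\frac\alpha\pi,\qquad E_b[(1-\phi)\log\Lambda_1]\le(1-\pi)\log\frac{1-\alpha}{1-\pi}.
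\]
Add these and use $E_b\log\Lambda_1=-\frac12E_b\int\vartheta^2dt$ and (\ref{energy}). This gives the stated bound, which is at most $b^4/18$ by (\ref{wlow}). Pinsker's inequality then gives $|\pi-\alpha|\le b^2/6$.

\textit{Part (b).} Put $a_t=-r/(3w(r))$. Then
\begin{align*}
-b^{-2}\log\Lambda_1={}&N_0\int a_t\,dW_t-\int a_t(N_0-N_t)\,dW_t\\
&+\int\frac{1+b\delta r}{3w(r)^2}N_t^2\,dt+\frac{b^2}2\int a_t^2N_t^2\,dt,
\end{align*}
where $N_0-N_t$ is adapted to the past of $(W,B)$. Regard this as a functional of $(W,B)$, whose law does not depend on $b$. As $b\to0$, it converges in $L^2$ to
\[
-\frac{W_1}3\int(1-t)\,dW_t+\frac13\int(1-t)W_t\,dW_t+\frac13\int(W_1-W_t)^2dt=S(W).
\]
The equality uses $\int(1-t)dW_t=\int W_tdt$ and $\int(1-t)W_tdW_t=\frac12\int W_t^2dt-\frac14$.

These functionals are bounded in $L^2$ and lie in the Wiener chaos of order at most two. They therefore have uniformly exponential tails (Janson, 1997, Theorem 6.7). It follows that $b^{-2}(1-\Lambda_1)\to S(W)$ in $L^1$. By (\ref{super}),
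\[
-E_b[(1-\phi)(1-\Lambda_1)]\le E_b\phi-\alpha\le E_b[\phi(1-\Lambda_1)].
\]
Since $S(W)$ has mean zero, $E_b\phi-\alpha=b^2E_b[\phi S(W)]+o(b^2)$ uniformly in $\phi$.

Next, $E_b|S(W)-S(Y)|\to0$ because $Y=W+b\,\mathsf IB$. By Scheff\'e's lemma $E|L_b-1|\to0$, so
\[
E|S(Y)(L_b-1)|\le\{E_bS(Y)^2+ES(Y)^2\}^{1/2}\{E|L_b-1|\}^{1/2}\to0 .
\]
This proves the expansion.

Every $\phi\in\mathcal M_\alpha$ has $E(\phi\mid Y_1)=\alpha$. Given $Y_1$, the variable $S(Y)$ has a continuous law. Its conditional mean is zero, because $E[\int(Y_1-Y_t)^2dt\mid Y_1]=Y_1^2/3+1/6$. The Neyman--Pearson lemma, applied conditionally, gives $E[\phi S(Y)]\le E[\phi^\circ S(Y)]=\kappa_\alpha$, and $\kappa_\alpha>0$. The test $\phi^\circ$ is similar because, under the null, the law of $Y$ given $Y_1$ is free of $\theta$.

\textit{Part (c).} The process $1/\Lambda_t=\exp\{\int_0^t\vartheta\,dY^*-\frac12\int_0^t\vartheta^2ds\}$ is a stochastic exponential with respect to $Y^*$. Stop $\alpha/\Lambda_t$ when it first reaches $1$. Its terminal value is a test in $\mathcal M_\alpha$ that equals $1$ on $\{\Lambda_1\le\alpha\}$. Together with (\ref{super}), this gives, for each $\eta>0$,
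\begin{equation}
P_b(\Lambda_1\le\alpha)\le\Pi_\alpha(b)\le P_b(\Lambda_1<\alpha/\eta)+\eta. \label{sandwich}
\end{equation}

Let $\bar B_t=r^{-1}\int_t^1B_sds$. By (\ref{drift}),
\[
\frac{\vartheta_t}b=\frac{b^2r^2}{3w(r)}(B_t-\bar B_t)-\frac{br}{3w(r)}(W_1-W_t).
\]
By (\ref{wlow}) the two coefficients are bounded. As $|b|\to\infty$, they tend to $1$ and $0$ for each $r>0$. Hence, almost surely,
\[
b^{-2}\int\vartheta_t^2\,dt\to\int(B_t-\bar B_t)^2dt=\int(B_t-\bar B)^2dt .
\]
The equality holds because $\int_t^1B_s^2ds-r\bar B_t^2$ has derivative $-(B_t-\bar B_t)^2$.

By (\ref{wlow}) and (\ref{energy}), $\int\vartheta\,d\tilde W=O_P(|b|)$. Thus $-2b^{-2}\log\Lambda_1\to\int(B_t-\bar B)^2dt$ in probability. This limit has a continuous law, and $2\log(\eta/\alpha)/z_\alpha^2\to1$ as $\alpha\to0$. The result follows from (\ref{sandwich}) on letting $\alpha\to0$ and then $\eta\to0$. $\Box$

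\subsection{Proof of Theorem \ref{t:other}}

Let $k_d(t)=t^{d-1}/\Gamma(d)$ and $k=k_d+k_d*\gamma$. Under $P_b$ we have $X=k_d*h+k\star B^0$. Let $\mathcal F_t$ be the filtration of $(W,B^0)$, which is also that of $(Y,B)$.

If $X$ were a martingale, then $k_d*h$ would vanish and $k$ would be constant. Since $k(t)/k_d(t)\to1$ as $t\to0$, this would force $d=1$, and then $\gamma=h=0$. So $X$ is not a martingale. Hence there is $t_0<1$ for which the $L^2$-continuous map $s\mapsto E_b(X_s\mid\mathcal F_{t_0})$ is not constant on $[t_0,1]$.

Choose $q$ supported in $[t_0,1]$, with $\int q=0$ and $\|q\|=1$, such that
\[
\Delta=\int q(s)E_b(X_s\mid\mathcal F_{t_0})\,ds
\]
is not almost surely zero. The variable $\Delta$ is a function of $\{B_s\}_{s\le t_0}$ and does not depend on $b$. With $\alpha'=\min(\alpha,1-\alpha)$, put
\[
\phi=\alpha+\alpha'\sgn(b\Delta)\,\sgn Y(q).
\]
Under any null parameter, $Y(q)$ is symmetric and independent of $\mathcal F_{t_0}$, so $\phi$ is similar. Under $P_b$, given $\mathcal F_{t_0}$, $Y(q)$ is $N(b\Delta,\sigma_b^2)$, where $\sigma_b$ is nonrandom and tends to $1$ as $b\to0$. Therefore
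\[
E_b\phi-\alpha=\alpha'E_b\big[2\Phi(|b\Delta|/\sigma_b)-1\big].
\]
Divide by $|b|$ and apply Fatou's lemma. $\Box$

\subsection{Proof of Lemma \ref{l:limit}}\label{s:l1}

Let $\Sigma$ be the covariance matrix of $(u_k,\xi_k)$, and put $A_{nk}=n^{-1/2}\sum_is_{i,k-1}$. Substituting $\xi_k=\nu_k-n^{-1/2}A_{nk}$ in \textbf{A2}(b) expresses $A_{nk}$ as an affine function of $\nu_1,\dots,\nu_{k-1}$. With $g_{nk}=(G(x_{k-1}/d_n),A_{nk})'$, the likelihood ratio $L_{n,\theta}=dP_{n,\theta}/dP_n$ satisfies
\[
\log L_{n,\theta}=\frac1{\sqrt n}\sum_kg_{nk}'\Sigma^{-1}(y_k,\nu_k)'-\frac1{2n}\sum_kg_{nk}'\Sigma^{-1}g_{nk}.
\]
Under $P_n$, $(Y_n,B_n,x_{[n\cdot]}/d_n)\Rightarrow(Y,B,X)$ (Marinucci and Robinson, 2000). The linear recursion for the states gives, jointly with this, $A_{n,[n\cdot]}\Rightarrow A=\sum_iS_i$, where
\[
dS_{it}=c_iS_{it}\,dt+a_i(dB_t-A_tdt),\qquad S_{i0}=m_i .
\]
By Kurtz and Protter (1991, Theorem 2.2), $L_{n,\theta}$ converges jointly with $(Y_n,B_n)$ to
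\[
L_\theta=\exp\Big\{\int A\,dB-\frac12\int A^2dt\Big\}\exp\Big\{\int\tilde A\,d\tilde B-\frac12\int\tilde A^2dt\Big\},
\]
where $\tilde A=(G(X)-\delta A)/\epsilon$ and $\tilde B=(Y-\delta B)/\epsilon$.

Since $\tilde B$ is independent of $B$, the second factor has conditional mean one given $B$. The first factor has mean one because $A$ is an adapted Gaussian process with bounded mean and variance (Liptser and Shiryaev, 2001, Section 6.2). So $EL_\theta=1$. By Girsanov's theorem, $(W,B^0)=(Y-\mathsf IG(X),B-\mathsf IA)$ has law $P$ under $L_\theta\,dP$. Solving for the states gives $A=h+\gamma\star B^0$. Hence $L_\theta\,dP=dP_\theta$, and the two measures are equivalent because $L_\theta>0$.

As $L_\theta$ is a function of $(Y,B)$, we have $(\phi_n,L_{n,\theta})\Rightarrow(\phi_\infty,L_\theta)$ along the given subsequence. The variables $L_{n,\theta}$ are uniformly integrable because $EL_\theta=1$. Thus $E_{n,\theta}\phi_n\to E(\phi_\infty L_\theta)=E_\theta\phi$. $\Box$

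\subsection{Proof of Lemma \ref{l:titch}}\label{s:l2}

After rescaling, we may assume that $\|v\|$, $\|D^2v\|$ and $\iint J_h^2$ are at most $1$. For a real function $u$ on $\HH$, write $|u|=\sup_h|u(h)|$. For $\lambda\ge0$, put
\[
e_\lambda(t)=e^{-\lambda(1-t)},\qquad q_\lambda(s)=e^{-\lambda s},\qquad v_\lambda=\langle v,q_\lambda\rangle,
\]
and let $\partial_\lambda$ denote differentiation in the direction $e_\lambda$. Then
\begin{equation}
\partial_\lambda v_\nu(h)=e^{-\lambda}\iint J_h(s,t)\,e^{\lambda t-\nu s}\,ds\,dt. \label{lap}
\end{equation}
When $\nu=\lambda$, the region $s<t$ contributes nothing, by (\ref{div}). Hence
\begin{equation}
|\partial_\lambda v_\lambda|\le e^{-\lambda}. \label{diag}
\end{equation}
The main task is to extend this bound off the diagonal. We will show that
\begin{equation}
\sup_{\lambda,\nu\in[R,R+1]}|\partial_\lambda v_\nu|\le e^{-R+o(R)}\qquad\text{as }R\to\infty. \label{off}
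\end{equation}
The argument is an operator version of Gelfond's inequality, which bounds the product of the norms of two polynomials by the norm of their product. In Steps 1--3, $C$ is an absolute constant and $\lambda,\nu\in[R,R+1]$.

\medskip
\textit{Step 1: interpolation.} Let $N=\lceil R\rceil$, and let $m$ be the least integer with $m!\ge e^{2N}$. Then $m=o(R)$. Take the nodes $\lambda_j=R+j/(2m)$, $j=1,\dots,2m$.

For any $m$ of these nodes, the Lagrange basis polynomials $\ell_j$ satisfy
\[
\sum_j|\ell_j(\lambda)|\le\sum_{i=1}^m\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m .
\]
The $m$-th derivatives in $\lambda$ of $e_\lambda(t)$ and $q_\lambda(s)$ are bounded by $1$. The interpolation error formula therefore gives
\begin{equation}
\Big\|e_\lambda-\sum_j\ell_j(\lambda)e_{\lambda_j}\Big\|\le e^{-2N},\qquad
\Big\|q_\nu-\sum_j\ell_j(\nu)q_{\lambda_j}\Big\|\le e^{-2N}. \label{interp}
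\end{equation}

\textit{Step 2: averaging operators.} For $T>0$, define
\[
\mathsf A_ju(h)=\frac1T\int_0^Tu(h+\tau e_{\lambda_j})\,d\tau .
\]
These operators are contractions for $|\cdot|$. They commute with each other and with differentiation, also for different values of $T$. For bounded $u$ with bounded continuous gradient,
\begin{equation}
|\partial_{\lambda_j}\mathsf A_ju|\le\frac{2|u|}T,\qquad |(1-\mathsf A_j)u|\le T\,|\partial_{\lambda_j}u|. \label{avg}
\end{equation}
For $S\subset\{1,\dots,2m\}$, let $\mathsf B_S=\prod_{j\in S}\mathsf A_j\prod_{j\notin S}(1-\mathsf A_j)$, and put
\[
\mathsf P_T=\sum_{\#S\ge m}\mathsf B_S,\qquad \mathsf Q_T=\sum_{\#S<m}\mathsf B_S=1-\mathsf P_T .
\]
There are $4^m$ sets $S$, and each factor of $\mathsf B_S$ has norm at most $2$.

If $\#S\ge m$, interpolate $e_\lambda$ at $m$ nodes in $S$. Each of these nodes has a factor $\mathsf A_j$ in $\mathsf B_S$, to which the first bound in (\ref{avg}) applies. Summing over $S$ and using (\ref{interp}) gives
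\begin{equation}
|\partial_\lambda\mathsf P_Tu|\le C^m\Big(\frac{|u|}T+e^{-2N}\sup_h\|\nabla u(h)\|\Big). \label{P}
\end{equation}

If $\#S<m$, interpolate $q_\nu$ at $m$ nodes outside $S$. Each of these nodes has a factor $1-\mathsf A_j$ in $\mathsf B_S$, and $|(1-\mathsf A_j)v_{\lambda_j}|\le Te^{-R}$ by (\ref{avg}) and (\ref{diag}). Hence, for $T\ge e^{-N}$,
\begin{equation}
|\mathsf Q_Tv_\nu|\le C^m(Te^{-R}+e^{-2N})\le2C^m\,Te^{-R}. \label{Q}
\end{equation}

The gradient of $\mathsf Q_{T'}v_\nu$ is bounded by $C^m$. Combining (\ref{P}) and (\ref{Q}) therefore gives
\begin{equation}
|\partial_\lambda\mathsf P_T\mathsf Q_{T'}v_\nu|\le C^me^{-R}\qquad\text{whenever }e^{-N}\le T'\le eT. \label{PQ}
\end{equation}

\textit{Step 3: summing over scales.} Write $\mathsf P_{(i)}$ and $\mathsf Q_{(i)}$ for the operators with $T=e^i$. Since they commute,
\[
\mathsf P_{(i)}-\mathsf P_{(i+1)}=\mathsf P_{(i)}\mathsf Q_{(i+1)}-\mathsf P_{(i+1)}\mathsf Q_{(i)} .
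\]
Telescoping gives
\[
1=\mathsf P_{(N)}+\sum_{i=-N}^{N-1}\big(\mathsf P_{(i)}\mathsf Q_{(i+1)}-\mathsf P_{(i+1)}\mathsf Q_{(i)}\big)+\mathsf Q_{(-N)} .
\]
Apply this identity to $\partial_\lambda v_\nu$. The first term is at most $C^me^{-R}$ by (\ref{P}). So is each term of the sum, by (\ref{PQ}). Every summand of $\mathsf Q_{(-N)}$ contains a factor $1-\mathsf A_j$, and the gradient of $\partial_\lambda v_\nu$ is bounded by $1$. So the last term is at most $C^me^{-N}$, by (\ref{avg}). Altogether,
\[
|\partial_\lambda v_\nu|\le(4N+2)\,C^me^{-R}.
\]
Since $m=o(R)$, this proves (\ref{off}).

\medskip
\textit{Step 4: conclusion.} Fix $h$ and $\tau\in[0,1]$. Extend $J_h$ by zero outside the unit square, and put $g_\tau(a)=\int J_h(s,s+a)e^{-\tau s}ds$. By (\ref{lap}) and (\ref{off}) with $\lambda=R$ and $\nu=R+\tau$,
\[
\Big|\int_{-1}^1g_\tau(a)e^{Ra}da\Big|\le e^{o(R)} .
\]
Fix $0<\eta<1$. It follows that the entire function
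\[
z\mapsto\int_\eta^1g_\tau(a)e^{z(a-\eta)}da
\]
is bounded on the positive real axis. It is also bounded for $\operatorname{Re}z\le0$, and it is of exponential type. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, it is bounded, hence constant. It tends to zero as $z\to-\infty$, so it vanishes identically.

Thus $g_\tau=0$ almost everywhere on $(0,1)$. For almost every $a>0$ this holds for all rational $\tau\in[0,1]$ at once. Uniqueness of the Laplace transform then gives $J_h(s,s+a)=0$ for almost every $s$. $\Box$

\subsection{Proof of Lemma \ref{l:attain}}\label{s:l3}

Replace $\phi$ by a convex combination of $\phi$ and the constant $\alpha$, with small weight on the latter. We may then assume that $M_t=\alpha+\int_0^tH\,dY^*$ stays in a compact subset of $(0,1)$. Put
\[
\chi_t=\frac{H_t}{\Phi'(\Phi^{-1}(M_t))},\qquad R_t=\exp\Big(-\int_0^t\chi_s^2\,ds\Big),\qquad \zeta_t=\chi_t\sqrt{R_t}.
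\]
Then $\int\zeta_t^2dt=1-R_1<1$. By It\^o's formula, $d\{\sqrt{R_t}\,\Phi^{-1}(M_t)\}=\zeta_t\,dY_t^*$, and the initial value is $-z_\alpha$. Hence $\phi=\Psi(\zeta)$, where
\[
\Psi(\zeta)=\Pr\Big\{\int\zeta\,dY^*+\Big(1-\int\zeta^2dt\Big)^{1/2}Z>z_\alpha\ \Big|\ Y,B\Big\}
\]
and $Z\sim N(0,1)$ is independent of $(Y,B)$.

We next approximate $\zeta$. Consider processes
\[
\zeta'=\sum_{j=0}^{l-1}g_j1_{(t_j,t_{j+1}]},\qquad 0=t_0<\dots<t_l<1,
\]
of the following kind. There is a finite partition of $\RR$ into intervals. Given the interval that contains $Y_1$, each $g_j$ is a bounded continuous function of finitely many values $(Y_s,B_s)$ with $s\le t_j$. Such processes are dense in $\mathcal L^2$.

On each interval of the partition, truncate $g_0,g_1,\dots$ in turn, so that
\[
\mathcal V:=\sum_jg_j^2(t_{j+1}-t_j)\le1
\]
for all values of the arguments. This preserves the stated form. It changes $\zeta'$ only on the event $\{\int\zeta'^2dt>1\}$, whose probability tends to zero as $\zeta'\to\zeta$. Since $\int\zeta^2dt<1$ almost surely, $\Psi(\zeta')\to\Psi(\zeta)$ in probability. We can therefore fix $\zeta'$ so that $\phi'=\Psi(\zeta')$ is within $\eta$ of the original test in $L^1(P)$.

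Now evaluate the $g_j$ and $\mathcal V$ at $(Y_n,B_n)$, noting that $Y_n(1)=\sqrt n\,\bar y$. Put $k_j=[nt_j]$ and
\[
\zeta_k=\begin{cases}
g_j\,\{n(t_{j+1}-t_j)/(k_{j+1}-k_j)\}^{1/2}, & k_j<k\le k_{j+1},\ j<l,\\[1mm]
(-1)^k\{n(1-\mathcal V)/(n-1-k_l)\}^{1/2}, & k_l<k<n .
\end{cases}
\]
For large $n$ this satisfies (\ref{budget}) and is a forward instrument. For the remaining $n$, take any forward instrument.

Under $P_n$, we have $\hat\sigma\to1$, and the sums $n^{-1/2}\sum_{k\le k_j}y_k^*$ converge to $Y_{t_j}^*$ jointly with $(Y_n,B_n)$. The variable
\[
Z_n=(n-1-k_l)^{-1/2}\sum_{k_l<k<n}(-1)^ky_k^*
\]
is $N(0,1)$ and is jointly Gaussian with $(Y_n,B_n)$. The covariance of $y_k^*$ with $\sum_{j\le i}y_j$ is zero for $k>i$. For $k\le i$ it equals $(n-i)\{(n-k)(n-k+1)\}^{-1/2}$, which is monotone in $k$ and lies in $[0,1]$. Alternating sums of these covariances are bounded. Hence the covariances of $Z_n$ with $Y_n(t)$, and likewise with $B_n(t)$, are $O(1/n)$. So $Z_n$ is asymptotically independent of $(Y_n,B_n)$.

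Since $Y_1$ has no atoms, the continuous mapping theorem gives
\[
\hat T\Rightarrow\int\zeta'\,dY^*+\Big(1-\int\zeta'^2dt\Big)^{1/2}Z
\]
under $P_n$, jointly with $(Y_n,B_n)$. By Theorem \ref{t:size} this limit is $N(0,1)$, so it has no atom at $z_\alpha$. Lemma \ref{l:limit}, applied to $1\{\hat T>z_\alpha\}$, completes the proof. $\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. \textit{Journal of Econometrics} 68, 29--51.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \textit{Annals of Probability} 10, 672--688.

Bonhomme, S., Dano, K. and Graham, B.S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Breitung, J. and Demetrescu, M. (2015). Instrumental variable and variable addition based inference in predictive regressions. \textit{Journal of Econometrics} 187, 358--375.

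Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. \textit{Advances in Applied Probability} 31, 551--577.

Campbell, J.Y. and Yogo, M. (2006). Efficient tests of stock return predictability. \textit{Journal of Financial Economics} 81, 27--60.

Dou, L. and M\"uller, U.K. (2021). Generalized local-to-unity models. \textit{Econometrica} 89, 1825--1854.

Elliott, G., M\"uller, U.K. and Watson, M.W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \textit{Econometrica} 83, 771--811.

Fisher, L.D. (1998). Self-designing clinical trials. \textit{Statistics in Medicine} 17, 1551--1562.

F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. \textit{Finance and Stochastics} 3, 251--273.

Hu, Z., Kasparis, I. and Wang, Q. (2020). Locally trimmed least squares: conventional inference in possibly nonstationary models. arXiv:2006.12595.

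Hu, Z., Kasparis, I. and Wang, Q. (2024). Chronologically trimmed LS for nonlinear predictive regressions with persistence of unknown form. \textit{Econometric Theory}.

Ibragimov, R., Kim, J. and Skrobotov, A. (2025). Robust Cauchy-based methods for predictive regressions. arXiv:2511.09249.

Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.

Jansson, M. and Moreira, M.J. (2006). Optimal inference in regression models with nearly integrated regressors. \textit{Econometrica} 74, 681--714.

Kasparis, I. (2026). Conventional inference under nonstationary heavy tailed fractional processes \& arrays. arXiv:2610.25237.

Kostakis, A., Magdalinos, T. and Stamatogiannis, M.P. (2015). Robust econometric inference for stock return predictability. \textit{Review of Financial Studies} 28, 1506--1553.

Kulldorff, M. (1993). Optimal control of favorable games with a time limit. \textit{SIAM Journal on Control and Optimization} 31, 52--69.

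Kurtz, T.G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \textit{Annals of Probability} 19, 1035--1070.

Kwiatkowski, D., Phillips, P.C.B., Schmidt, P. and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. \textit{Journal of Econometrics} 54, 159--178.

Lai, T.L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \textit{Annals of Statistics} 11, 478--485.

Liptser, R.S. and Shiryaev, A.N. (2001). \textit{Statistics of Random Processes I}, 2nd ed. Springer.

Mansuy, R. and Yor, M. (2006). \textit{Random Times and Enlargements of Filtrations in a Brownian Setting}. Springer.

Marinucci, D. and Robinson, P.M. (2000). Weak convergence of multivariate fractional processes. \textit{Stochastic Processes and their Applications} 86, 103--120.

M\"uller, U.K. and Watson, M.W. (2013). Low-frequency robust cointegration testing. \textit{Journal of Econometrics} 174, 66--81.

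Nabeya, S. and Tanaka, K. (1988). Asymptotic theory of a test for the constancy of regression coefficients against the random walk alternative. \textit{Annals of Statistics} 16, 218--235.

Phillips, P.C.B. and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. Mimeo, Singapore Management University.

Sion, M. (1958). On general minimax theorems. \textit{Pacific Journal of Mathematics} 8, 171--176.

So, B.S. and Shin, D.W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \textit{Econometric Theory} 15, 165--176.

Titchmarsh, E.C. (1926). The zeros of certain integral functions. \textit{Proceedings of the London Mathematical Society} 25, 283--302.

Werker, B.J.M. and Zhou, B. (2022). Semiparametric testing with highly persistent predictors. \textit{Journal of Econometrics} 227, 347--370.

Wright, J.H. (2000). Confidence sets for cointegrating coefficients based on stationarity tests. \textit{Journal of Business and Economic Statistics} 18, 211--222.

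\endgroup
\end{document}
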